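# Tracking Experts in a Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Burch showed that an algorithm for the Metrical Task System (MTS) problem on the uniform space can be used to track the best expert. Their reduction makes sense in every metric space. It gives a learner for non-negative Lipschitz losses, measured against sequences of experts that pay for the distance they travel. We ask how hard this learning problem is, and whether the reduction loses anything. Our results are the following.

- On every $n$-point space of diameter $D$, a weight-sharing algorithm has loss at most $(1+\epsilon)L+O(\epsilon^{-1}\log n)(M+D)$ against every path of loss $L$ and length $M$. The coefficient of $M$ is optimal in both $n$ and $\epsilon$. The best MTS algorithms give $\log^2 n$ in place of $\log n$, and for the MTS problem the square is necessary.
- The competitive ratio of the learning problem is $\Omega(\log\log n)$ on every space. We determine it up to a constant factor on every hierarchical space. On the complete binary tree it is $\Theta(\log\log n)$.
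- Consequently the MTS ratio of a space is at most exponential in its learning ratio, and it can be that large.

**Keywords:** On-line learning, Metrical task systems, Tracking the best expert, Lipschitz losses

## 1. Introduction

A task system comes with a metric, while the standard experts problem treats all changes of expert alike. For this reason Blum and Burch [2] compared the two problems on the uniform space, where they found much the same bounds for both. Two examples suggest what the comparison should be in other spaces.

*Scenario 1 (tuning a server).* Every minute a server adopts one of $n$ settings, and it may change settings at no charge. Similar settings perform similarly, and the best setting drifts over time. We would like our excess loss to depend on how far the best setting drifts, so that many small changes count no more than one large change.

*Scenario 2 (guessing and chasing).* Subsets of a metric space arrive one at a time. A *chaser* sees each set and must walk to it. A *guesser* must name a point before seeing the set, and pays the distance from that point to the set. Both are compared with the shortest walk that visits the sets in order. A guesser can always name the current location of a chaser, so guessing is no harder than chasing. Is it easier?

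In both scenarios the learner moves for free and has no lookahead. The metric limits how quickly the losses vary, and it measures the length of the comparison path.

Theorem 1 of [2] converts MTS algorithms into such learners. Applied to the algorithm of Coester and Lee [11], it gives a price of $O(\epsilon^{-1}\log^2 n)$ per unit of path length, the best earlier bound we know for general spaces. Better MTS algorithms cannot remove the square, by the lower bound of Bubeck, Coester, and Rabani [5]. We show that the optimal price for a learner is $\Theta(\epsilon^{-1}\log n)$. Thus, up to a constant factor, no metric is harder for learning than the uniform one.

Free movement for the on-line player has been studied for search trees [3] and for warm starts [4]. Lipschitz experts have been studied against fixed comparators [9, 18]. Path-length bounds are standard for convex losses [21], also in the presence of movement costs [20]. These results do not cover arbitrary Lipschitz losses against moving comparators in a general metric.

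Section 2 defines the problem and relates it to the MTS problem. Section 3 describes a weight-updating scheme on networks. We apply it to hierarchical spaces in Section 4, as a warm-up, and to arbitrary spaces in Section 5. Section 6 proves the lower bounds.

## 2. Definitions

### 2.1. Tracking experts in a metric space

The experts are the $n\ge2$ points of a metric space $(X,d)$ of diameter $D$. In trial $t$ the learner chooses a distribution $\mathbf p^t$ on $X$. It then receives a loss vector $\ell^t:X\to[0,\infty)$ with

$$|\ell^t(x)-\ell^t(y)|\le d(x,y)\qquad\text{for all }x,y,$$

and pays $\mathbf p^t\cdot\ell^t$. A *path* $\gamma_1,\dots,\gamma_T$ has loss $L=\sum_t\ell^t(\gamma_t)$ and length $M=\sum_{t\ge2}d(\gamma_{t-1},\gamma_t)$. We seek bounds

$$\sum_t\mathbf p^t\cdot\ell^t\le a_1L+a_2M+b \tag{1}$$

that hold for all loss sequences and all paths, with $b$ independent of both.

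For $0<\epsilon\le1$, let $a(X,\epsilon)$ be the infimum of the values $a_2$ achievable with $a_1=1+\epsilon$. The *learning ratio* $\lambda(X)$ is the infimum of the values achievable with $a_1=a_2$. Both are unchanged when $d$ is rescaled, and $1\le\lambda(X)\le\max\{2,a(X,1)\}$.

Subtracting $\min_x\ell^t(x)$ from $\ell^t$ lowers the learner's loss and $L$ equally. In proving upper bounds we therefore assume that every loss vector has minimum $0$. On the uniform space the losses then lie in $[0,1]$, and (1) is the partitioning bound of [2].

### 2.2. The MTS problem

An MTS algorithm sees a non-negative task $\ell^t$, moves from $x_{t-1}$ to $x_t$, and pays $d(x_{t-1},x_t)+\ell^t(x_t)$. Let $c(X)$ be the optimal randomized competitive ratio against an oblivious adversary. We use two known results.

- Every $n$-point space has $c(X)=O(\log^2n)$, and the hierarchical spaces of Section 4 have $c(X)=O(\log n)$ [6].
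- Every $n$-point space has $c(X)=\Omega(\log n)$, and some have $c(X)=\Omega(\log^2n)$ [5].

### 2.3. High-level comparison

A Lipschitz task satisfies $\ell^t(x_{t-1})\le d(x_{t-1},x_t)+\ell^t(x_t)$. So a learner that plays the current distribution of an MTS algorithm pays no more than that algorithm does. This is the argument of [2, Theorem 1], and it shows that $\lambda(X)\le c(X)$.

The algorithm of [11] is $1$-competitive for task costs and $O(\log^2n)$-competitive for movement. Running it on the tasks $\ell^t/r$, with $r=\Theta(\epsilon^{-1}\log^2n)$, gives the bound $a(X,\epsilon)=O(\epsilon^{-1}\log^2n)$ quoted above.

The Lipschitz condition alone does not make task systems much easier. Any task $\ell$ can be replaced by the Lipschitz task $\tilde\ell(x)=\min_y\{\ell(y)+d(x,y)\}\le\ell(x)$, and an algorithm at $x$ can serve $\ell$ by a round trip costing at most $2\tilde\ell(x)$. A gap larger than a factor of $2$ between $\lambda(X)$ and $c(X)$ is therefore due to the on-line player's movement.

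## 3. Weight updating on a network

We will split each loss vector into parts of different sizes. A *network* for $X$ is a directed graph with layers $N_J,\dots,N_0$, where $N_J$ is a single root and $N_0=X$. The *level-$j$ edges* $E_j$ go from $N_j$ to $N_{j-1}$, and level $j$ has a *range* $R_j\ge1$. Each loss vector $\ell$ must determine edge losses $g(e)$ such that

- $0\le g(e)\le R_j$ for $e\in E_j$, and
- the edge losses along every route from the root to $x\in X$ sum to $\ell(x)$.

The algorithm keeps its weight in *accounts*. An account $A$ has a level, whose range we denote by $R_A$, a *rate* $\eta_A\in(0,1/2]$, and a weight $w_A\ge0$. It is either attached to one edge of its level or held in *reserve*. The *capacity* of an edge is the total weight attached to it.

**Algorithm Refund.** The algorithm works in *slots* $s=0,1,2,\dots$, each consisting of three steps.

1. *Share.* Redistribute weight by a rule to be specified for each network.
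2. *Play.* As long as the capacities admit a unit flow from the root to $X$, play the next trial with the distribution in which this flow arrives at $X$. After each trial, multiply the weight of every account $A$ attached to an edge $e$ by $1-\eta_Ag(e)/R_A$.
3. *Refund.* When there is no unit flow, find a cut of capacity less than $1$ between the root and $X$. Multiply the weight of every account $A$ attached to an edge of the cut by $1+\eta_A/R_A$.

A slot may contain many trials or none. Weight sharing is due to Herbster and Warmuth [14], and the linear update appears in [10]. Raising weights across a small cut comes from on-line network design [1], and dividing the rate by the range is usual in multi-scale learning [7].

The analysis compares both the learner's loss and the path's cost with the number $S$ of refund steps performed so far. For the learner we use the potential $\Phi=\sum_AR_Aw_A/\eta_A$.

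**LEMMA 1.** *At any moment, the loss of* Refund *is at most $S$, plus the initial value of $\Phi$, plus the total increase of $\Phi$ in sharing steps.*

**Proof:** A trial lowers $\Phi$ by the sum over edges of capacity times loss. This is at least the sum of flow times loss, which equals $\mathbf p\cdot\ell$. A refund raises $\Phi$ by the capacity of the cut, which is less than $1$. Finally, $\Phi\ge0$. ∎

For the path we use *threads*. A thread occupies one account at a time during some stretch of the run. All its accounts have the same level and rate, and it changes accounts only in sharing steps.

We may assign a thread the *toll* $\ln(1/q)$ for a sharing step, where $0<q\le1$, if the weight of its account after the step is at least $q$ times the weight of its account before the step. While in reserve, a thread receives neither losses nor refunds.

**LEMMA 2.** *Suppose a thread of range $R$ and rate $\eta$ starts in an account of weight at least $\delta$, where $0<\delta\le1$. If it receives $N$ refunds, total edge loss $G$, and total toll $H$, then*

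$$(1-2\eta)N\le G+\frac R\eta\left(\ln\frac2\delta+H\right).$$

**Proof:** Start a number $\omega$ at $\delta$, and multiply it by each update factor and each factor $q$ that the thread meets. Then $\omega$ never exceeds the weight of the thread's account. It grows only in a refund, and just before a refund that weight is below $1$. Hence $\omega\le2$ throughout.

Take logarithms and use $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. Since $R\ge1$ and each edge loss is at most $R$,

$$\frac\eta R\big((1-\eta)N-(1+\eta)G\big)\le\ln\frac2\delta+H.$$

The lemma follows because $(1-\eta)/(1+\eta)\ge1-2\eta$. ∎

The next two sections use the following conventions. Fix a moment after the sharing step of slot $S$, and a path $\gamma$ for the trials played so far. We regard the path as starting at $\gamma_1$, stepping to $\gamma_t$ just before trial $t$, and never moving after the present moment. (If there have been no trials, it sits at an arbitrary point.)

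For an interval $I$ of slots, let $\mu(I)$ be the distance the path travels during $I$. The *positions* of $I$ are the points it occupies during $I$, including the point where it begins $I$. Any two positions of $I$ are within distance $\mu(I)$, and adjacent intervals have a position in common.

Our bounds on $S$ will hold at every such moment. In particular, they show that only finitely many slots pass before each trial.

## 4. Hierarchical spaces

A *hierarchical space* consists of the leaves of a rooted tree, all at depth $J$, where $d(x,y)=2^i$ if the lowest common ancestor of $x\ne y$ has height $i$. Up to scaling, every finite ultrametric is within a factor of $2$ of such a space. A node is *branching* if it has at least two children. We assume the root is branching, so $D=2^J$.

Let $\deg v$ be the number of children of $v$. The *breadth* of the space is

$$\beta=1+\max_{x\in X}\sum_{v\text{ above }x}(\deg v-1).$$

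The uniform space has breadth $n$, and the complete binary tree has breadth $1+\log_2n$.

The tree itself serves as the network, with $R_j=2^j$. The loss of the edge from $v$ to its child $v'$ is the least loss of a leaf below $v'$ minus the least loss of a leaf below $v$.

**Algorithm Tree-Share.** Let $\eta=\epsilon/6$ and $\alpha=\eta^2/(4\beta)$. Each edge has one attached account of initial weight $1$ and one reserve account of initial weight $0$, both of rate $\eta$. Run Refund, sharing at level $j$ in the slots divisible by $2^j$, as follows.

Each edge $e\in E_j$ first pools the weight of its two accounts. For each branching node $v$ of height $i\ge j$ above $e$, a fraction $\alpha2^{j-i}$ of this pool is divided equally among the reserves of the level-$j$ edges below $v$. The rest goes to the attached account of $e$.

**THEOREM 1.** *On a hierarchical space of breadth $\beta$,* Tree-Share *achieves* (1) *with $a_1=1+\epsilon$ and $a_2=O(\epsilon^{-1}\log(\beta/\epsilon))$.*

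**Proof:** Sharing preserves the total weight of each level, and hence $\Phi$. By Lemma 1 it suffices to bound $S$.

Let $f(e)$ be the fraction of its pool that $e$ sends to reserves. Then $f(e)\le2\alpha\le1/2$. A leaf has fewer than $\beta$ branching ancestors, so the sum of $f$ over the edges above any leaf is at most $2\alpha\beta$.

We use one thread per level, starting with $\delta=1$ on the edge above $\gamma_1$. The level-$j$ sharing steps divide the slots into blocks of length $2^j$. Just before each block, thread $j$ will be in an account of the edge $e$ above the path's position. There are two cases.

*Case 1. The path stays below $e$ throughout the block.* The thread enters the attached account of $e$, with toll $-\ln(1-f(e))\le2f(e)$. In Lemma 2 this toll is multiplied by $2^j/\eta$, so it amounts to $2f(e)/\eta$ per slot of the block. Over all levels this is at most $4\alpha\beta/\eta=\eta$ per slot. The blocks begun so far lie within the first $S+D$ slots, so the total is at most $\eta(S+D)$.

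*Case 2. The path leaves the subtree below $e$.* Let $2^i$ be the length of its longest step in the block. Then $i\ge j$, and all positions of the block lie below one branching node of height $i$. At most $\beta^{i-j+1}$ level-$j$ edges lie below that node. The thread enters the reserve of the edge above the block's last position, with toll at most

$$\ln(1/\alpha)+(i-j+1)\ln(2\beta).$$

Charge the block to that longest step. A step of length $2^i$ is charged at most once for each $j\le i$. So the Case 2 blocks contain at most $2M$ slots, and their tolls contribute at most $(M/\eta)\big(2\ln(1/\alpha)+4\ln(2\beta)\big)$ in Lemma 2.

In trial $t$, the threads that are not in reserve occupy distinct edges above $\gamma_t$. Their losses therefore total at most $L$. In a slot outside all Case 2 blocks, the threads occupy a whole route from the root to a leaf, so one of them is refunded. Summing Lemma 2 gives

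$$(1-2\eta)(S-2M)\le L+\eta S+O\!\left(\frac{M\log(\beta/\eta)+D}{\eta}\right).$$

Since $1/(1-3\eta)\le1+\epsilon$, the theorem follows. ∎

## 5. Arbitrary spaces

In a hierarchical space, a step disturbs only the levels at or below its own length. In a general space, many short steps can carry the path far away, and the same movement can force a change of edge at $\log n$ levels. Paying $\log n$ for each change would bring back $\log^2n$.

We avoid this by treating slow and fast motion separately. A slow path can be followed by sharing among nearby edges at fixed times, and the tolls of all levels together are then $O(\log n)$. A path can be fast for only a limited number of slots. During those slots we use accounts with higher rates, which share more often.

### 5.1. The network

Scale the metric so that its least positive distance is $1$. Define scales $D=r_J>r_{J-1}>\dots>r_0=0$ by letting $r_{j-1}$ be the largest distance in $X$, possibly $0$, that is at most $r_j/4$. Then $J\le n^2/2$, and

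$$d(x,y)\le r_j/4\quad\text{implies}\quad d(x,y)\le r_{j-1}. \tag{2}$$

Write $B(x,r)$ for the closed ball, and let $\nu_j(x)=|B(x,2r_j)|$. To form $N_j$, scan the points in order of decreasing $\nu_j$, and keep a point if its ball of radius $2r_j$ is disjoint from those of the points already kept. Then $N_0=X$ and $N_J$ is a single point. (Ebrahimnejad and Lee [12] use a similar graph of nets for the MTS problem.)

Say that $z\in N_j$ *covers* $y$ if

$$d(z,y)\le5r_j\qquad\text{and}\qquad\nu_j(z)\ge|B(y,r_j)|.$$

The root covers every point. By construction, every $x$ has a point $\pi_j(x)\in N_j$ within distance $4r_j$ such that $\nu_j(\pi_j(x))\ge\nu_j(x)$. Consequently,

$$\pi_j(x)\text{ covers every }y\text{ with }d(x,y)\le r_j. \tag{3}$$

Join $u\in N_j$ to $z\in N_{j-1}$ when $d(u,z)\le5r_j+5r_{j-1}$. In particular, $u$ and $z$ are joined if they cover a common point. Define

$$\ell_j(z)=\max\{0,\ell(z)-10r_j\},\qquad g(u,z)=\ell_{j-1}(z)-\ell_j(u).$$

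We have $\ell_0=\ell$, and $\ell_J=0$ because $\ell\le D$. So the edge losses on a route from the root to $x$ sum to $\ell(x)$.

By the Lipschitz condition, the difference $(\ell(z)-10r_{j-1})-(\ell(u)-10r_j)$ lies between $5r_j-15r_{j-1}\ge0$ and $15r_j$. Hence $0\le g(u,z)\le15r_j$. We let $R_j$ be the power of two in $[16r_j,32r_j)$. Note that $R_{j+1}\ge4R_j$, and so $\sum_jR_j\le43D$.

For edges $e=(u,z)$ and $e'=(u',z')$ of level $j$, put

$$Q_j(e,e')=\frac{\nu_j(u')\,\nu_{j-1}(z')}{|B(u,12r_j)|^2}\qquad\text{if }u',z'\in B(u,10r_j),$$

and $Q_j(e,e')=0$ otherwise. Within each of the two layers, the balls counted in the numerators are disjoint subsets of $B(u,12r_j)$. Therefore $\sum_{e'}Q_j(e,e')\le1$.

The tolls will be bounded in terms of

$$h_j(y)=\ln\frac{|B(y,18r_j)|}{|B(y,r_{j-1})|}.$$

If we set $r_j=\infty$ for $j>J$, then $18r_j\le r_{j+3}$. The sum over levels then telescopes, as in [13]:

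$$\sum_{j=1}^Jh_j(y)\le4\ln n. \tag{4}$$

### 5.2. The algorithm

Let $\eta$ be the power of two in $(\epsilon/42,\epsilon/21]$, and let $\Lambda\ge1$ be the power of two in $[\ln n,2\ln n)$. Put $K=\log_2(1/\eta)$ and

$$\eta_k=2^k\eta,\qquad\delta_k=4^{-k}n^{-4},\qquad P_{j,k}=\Lambda R_j/\eta_k^2.$$

Each period $P_{j,k}$ is an integer power of two. We call $k\in\{0,\dots,K-1\}$ a *gear*.

**Algorithm Metric-Share.** For each edge $e$ and gear $k$, attach to $e$ an account of rate $\eta_k$ whose weight $w_{e,k}$ is initially $0$. Run Refund. In the sharing step of slot $s$, for each $j$ and $k$ such that $P_{j,k}$ divides $s$, update all $e'\in E_j$ simultaneously by

$$w_{e',k}\leftarrow\delta_k+\sum_{e\in E_j}Q_j(e,e')\,w_{e,k}.$$

**THEOREM 2.** *There is an absolute constant $C$ such that, on every $n$-point metric space and for every $0<\epsilon\le1$, the loss of* Metric-Share *is at most*

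$$(1+\epsilon)L+\frac{C\ln n}{\epsilon}(M+D)$$

*for every path of loss $L$ and length $M$.*

### 5.3. Choosing gears for a path

Fix a moment and a path as in Section 3. We decide which gear follows the path at each level by a stopping-time decomposition in the manner of Calderón and Zygmund [8]. This choice is made only in the analysis.

A *dyadic interval* is a set of slots of the form $\{i2^h,\dots,(i+1)2^h-1\}$ with $i,h\ge0$. Call it *$k$-fast* if

$$\mu(I)>\frac{\eta_k^2}{128\Lambda}\,|I|.$$

Since $M$ is finite, every $k$-fast interval lies in a maximal one, and the maximal ones are disjoint. Let $F_k$ be their union. Then $F_0\supseteq F_1\supseteq\cdots$ and

$$|F_k|\le128\Lambda M/\eta_k^2. \tag{5}$$

Let $F_{j,k}\subseteq F_k$ be the union of the maximal $k$-fast intervals of length at least $P_{j,k}$, and let $F_{j,-1}$ be the set of all slots. Clearly $F_{j+1,k}\subseteq F_{j,k}$. Also $F_{j,k+1}\subseteq F_{j,k}$. Indeed, if $I$ is $(k+1)$-fast and $|I|\ge P_{j,k+1}$, then the dyadic interval of length $4|I|\ge P_{j,k}$ containing $I$ is $k$-fast.

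Level $j$ is *in gear $k$* on the slots of $F_{j,k-1}\setminus F_{j,k}$, and is *idle* on $F_{j,K-1}$. The slots in gear $k$ form a union of dyadic intervals of length $P_{j,k}$, which we call *level-$j$ blocks*. A *stretch* is a maximal sequence of consecutive blocks with the same level and gear.

**LEMMA 3.**

*(a) For $j<J$, every level-$j$ block lies inside a level-$(j+1)$ block.*

*(b) Any two positions of a level-$j$ block are within distance $r_{j-1}$.*

*(c) For each gear $k$, the ranges of all stretches in gear $k$ sum to at most $342(M+D)$.*

**Proof:** Let $I$ be a level-$j$ block in gear $k$.

(a) A slot of $I$ lies outside $F_{j,k}$, and hence outside $F_{j+1,k}$. So it belongs to a level-$(j+1)$ block in some gear $k'\le k$. That block is dyadic and longer than $I$, so it contains $I$.

(b) The block $I$ has length $P_{j,k}$ and is disjoint from $F_{j,k}$, so it is not $k$-fast. Thus $\mu(I)\le R_j/128<r_j/4$, and (2) applies.

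(c) A level-$j$ stretch in gear $k$ begins in one of three places:

- at slot $0$;
- at the first slot of a maximal $(k-1)$-fast interval of length at least $P_{j,k-1}$, if $k\ge1$;
- just after a maximal $k$-fast interval of length at least $P_{j,k}$.

The first kind contributes at most $43D$. If $I'$ is $i$-fast and $|I'|\ge P_{j,i}$, then $R_j<128\mu(I')$. The ranges of all such levels $j$ sum to at most $171\mu(I')$. Since the maximal $i$-fast intervals are disjoint, each of the other two kinds contributes at most $171M$. ∎

We now assign an edge $(u_I,z_I)$ to each level-$j$ block $I$. Let $z_I=\pi_{j-1}(x)$, where $x$ is the first position of $I$. If $j=J$, let $u_I$ be the root. Otherwise let $u_I=z_{I^+}$, where $I^+$ is the level-$(j+1)$ block containing $I$. By (3) and Lemma 3(b), both $u_I$ and $z_I$ cover every position of $I$, so they do form an edge.

**LEMMA 4.** *Let $I'$ and $I$ be consecutive blocks of a level-$j$ stretch, in that order, with edges $e'$ and $e$. Then $\ln(1/Q_j(e',e))\le2h_j(y)$ for every position $y$ of $I$.*

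**Proof:** The two blocks have a common position $x$, which is covered by $u_{I'}$, $u_I$, and $z_I$. Hence $u_I$ and $z_I$ lie in $B(u_{I'},10r_j)$. Both also cover $y$, so the numerator of $Q_j(e',e)$ is at least $|B(y,r_{j-1})|^2$. Finally, $d(u_{I'},y)\le5r_j+d(x,y)\le6r_j$, so the denominator is at most $|B(y,18r_j)|^2$. ∎

### 5.4. Performance

**Proof of Theorem 2:** We first bound the learner's loss. A sharing step for level $j$ and gear $k$ raises $\Phi$ by at most $|E_j|\delta_kR_j/\eta_k$. We have $|E_j|\le n^2$ and $\sum_j|E_j|\le n^4/2$. So slot $0$ contributes at most $13D/\eta$, and slots $1,\dots,S$ contribute at most

$$\sum_{j,k}\frac S{P_{j,k}}\cdot\frac{|E_j|\delta_kR_j}{\eta_k}=\frac S\Lambda\sum_j|E_j|\sum_k\delta_k\eta_k\le\eta S.$$

By Lemma 1,

$$\sum_t\mathbf p^t\cdot\ell^t\le(1+\eta)S+13D/\eta. \tag{6}$$

To bound $S$, we use one thread for each stretch that has begun. During a block $I$ in gear $k$, the thread occupies the gear-$k$ account of the edge $(u_I,z_I)$. It starts just after the first sharing step of the stretch, when that account has weight at least $\delta_k$. It pays tolls only between blocks, since no other sharing step touches its level and gear.

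Let $\kappa(s)\in\{0,\dots,K\}$ be the number of gears $k$ with $s\in F_k$. Every gear in use in slot $s$ is at most $\kappa(s)$, and no level is idle if $\kappa(s)<K$. We sum Lemma 2 over the threads and consider its four terms in turn.

*Refunds.* If $s<S$ and $\kappa(s)<K$, the threads' edges in slot $s$ form a route from the root to $X$. The cut meets this route, so some thread is refunded. This adds at least $1-2\eta_{\kappa(s)}$ to the left side. Every other refund adds a non-negative amount, and $1-2\eta_K<0$. So the left side is at least $\sum_{s<S}(1-2\eta_{\kappa(s)})$.

*Losses.* By Lemma 3(a), the levels that are not idle during trial $t$, if there are any, are $J,J-1,\dots,j$ for some $j$. Their edges form a route from the root to a point $z\in N_{j-1}$ that covers $\gamma_t$. The loss of this route is $\ell^t_{j-1}(z)$, which is at most $\ell^t(\gamma_t)$ because $d(z,\gamma_t)\le5r_{j-1}$. So the threads' losses total at most $L$.

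*Starting weights.* By Lemma 3(c), these terms sum to at most

$$342(M+D)\sum_{k\ge0}\frac{\ln(2\cdot4^kn^4)}{2^k\eta}=O\!\left(\frac{(M+D)\ln n}\eta\right).$$

*Tolls.* Let $y_s$ be the path's position at the start of slot $s$. By Lemma 4, averaged over the slots of a level-$j$ block $I$ in gear $k$, the toll for entering $I$ contributes at most

$$\frac{R_j}{\eta_k}\cdot\frac2{P_{j,k}}\sum_{s\in I}h_j(y_s)=\frac{2\eta_k}\Lambda\sum_{s\in I}h_j(y_s).$$

By (4), the blocks that end before slot $S$ contribute at most $8\sum_{s<S}\eta_{\kappa(s)}$ in all. At most one block per level contains slot $S$. Since $h_j\le\ln n$, those blocks contribute $O(D\ln n/\eta)$.

Together, these four estimates give

$$S\le L+10\sum_{s<S}\eta_{\kappa(s)}+O\!\left(\frac{(M+D)\ln n}\eta\right).$$

Since $\eta_{k+1}-\eta_k=\eta_k$, inequality (5) implies

$$\sum_{s<S}\eta_{\kappa(s)}\le\eta S+\sum_{k<K}\eta_k|F_k|\le\eta S+\frac{256\Lambda M}\eta.$$

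Therefore

$$(1-10\eta)S\le L+O\!\left(\frac{(M+D)\ln n}\eta\right). \tag{7}$$

Substitute this into (6), and note that $(1+\eta)/(1-10\eta)\le1+21\eta\le1+\epsilon$. ∎

Applied to a stationary path, (7) shows that $T$ trials require $O(D(T+\epsilon^{-1}\log n))$ flow computations. The running time is thus polynomial in $n$, $T$, $1/\epsilon$, and the ratio of the largest distance to the smallest. The coefficient of $M$ in Theorem 2 does not depend on that ratio.

## 6. Lower bounds

### 6.1. Stars

Distinct points $x_1,\dots,x_m$ form a *star* if there are radii $\rho_1\le\dots\le\rho_m$, all powers of two, such that

$$\max\{\rho_i,\rho_{i'}\}\le d(x_i,x_{i'})\le32\max\{\rho_i,\rho_{i'}\}\qquad(i\ne i').$$

We use the following reverse Chernoff bound of Klein and Young [17]. Let $Z$ be binomial with mean $\bar Z$ and success probability at most $1/2$. If $0<\delta\le1/2$ and $\delta^2\bar Z\ge3$, then $\Pr[Z\le(1-\delta)\bar Z]\ge\exp(-9\delta^2\bar Z)$.

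**THEOREM 3.** *If $X$ contains a star of $m$ points, where $m$ exceeds an absolute constant, then $\lambda(X)=\Omega(\log m)$, and $a(X,\epsilon)=\Omega(\epsilon^{-1}\log m)$ for all $0<\epsilon\le1$.*

**Proof:** Scale so that $\rho_1=1$. Independently for each trial and each $i$, let $\xi_i=\rho_i/2$ with probability $1/(2\rho_i)$, and $\xi_i=0$ otherwise. The loss vector is

$$\ell(x)=\min_i\{\xi_i+d(x,x_i)\},$$

which is non-negative and Lipschitz. If $x_i$ is the star point nearest to $x$, then for every $i'$,

$$\xi_{i'}+d(x,x_{i'})\ge\xi_{i'}+d(x_i,x_{i'})/2\ge\xi_i.$$

Hence $\ell(x_i)=\xi_i$, and every point has expected loss at least $1/4$. Any learner has expected loss at least $T/4$ over $T$ trials.

To construct a path, fix a positive integer $W$ and a number $\theta\in[0,1)$, and let $T$ be a multiple of $W\rho_m$. For each $i\ge2$, divide the trials into consecutive *windows* of length $W\rho_i$. The number of trials in such a window with $\xi_i>0$ has mean $W/2$. Call the window *lucky* if this number is at most $\theta W/2$.

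We will choose $W$ and $\theta$ so that every window is lucky with probability at least $m^{-1/2}$. The probability $\phi$ that a given trial lies in no lucky window then satisfies

$$\phi\le(1-m^{-1/2})^{m-1}\le e^{-\sqrt m/2}.$$

Any two windows are nested or disjoint. Select the maximal lucky windows, breaking ties by index. The path sits at $x_i$ during a selected window of $i$, and at $x_1$ at all other times.

Charge each step of the path to an adjacent selected window of the larger radius. A window of $i$ is charged at most $64\rho_i$, so $M\le64T/W$. Within a selected window the average loss is at most $\theta/4$. Elsewhere the expected loss is $1/4$ per trial, because the selection is independent of $\xi_1$. Taking expectations in (1) and letting $T\to\infty$ gives

$$1\le a_1\big(\theta+(1-\theta)\phi\big)+256a_2/W. \tag{8}$$

First take $\theta=0$ and $W=\lfloor(\ln m)/2\rfloor$. A window is lucky with probability $(1-1/(2\rho_i))^{W\rho_i}\ge e^{-W}\ge m^{-1/2}$. Now (8) gives the bound on $\lambda(X)$, and also the bound on $a(X,\epsilon)$ for $\epsilon\ge1/8$.

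For $\epsilon<1/8$, take $\theta=1-4\epsilon$ and $W=\lfloor(\ln m)/(144\epsilon^2)\rfloor$. For large $m$ the reverse Chernoff bound applies with $\delta=4\epsilon$. It shows that a window is lucky with probability at least $e^{-72\epsilon^2W}\ge m^{-1/2}$. Since $\phi\le1/2$, the first term on the right of (8) is at most $(1+\epsilon)(1-2\epsilon)\le1-\epsilon$. Thus $a_2\ge\epsilon W/256$. ∎

The uniform space is a star, so the coefficient of $M$ in Theorem 2 is optimal up to a constant factor.

**COROLLARY 1.** *A hierarchical space of breadth $\beta$ has $\lambda(X)=\Theta(\log\beta)$.*

**Proof:** The upper bound is Theorem 1. For the lower bound, take a leaf $x$ attaining the breadth, together with one leaf from each subtree hanging off the route from the root to $x$. Give each such leaf $y$ the radius $d(x,y)$, and give $x$ the least of these radii. This is a star of $\beta$ points. Apply Theorem 3, or use $\lambda(X)\ge1$ if $\beta$ is small. ∎

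**COROLLARY 2.** *Every $n$-point space has $\lambda(X)=\Omega(\log\log n)$, and $a(X,\epsilon)=\Omega(\epsilon^{-1}\log\log n)$ for large $n$.*

**Proof:** It suffices to find a star of $m$ points whenever $n\ge m^m$ and $m\ge2$. We follow the argument of Karloff, Rabani, and Ravid [16].

Start with $Y_0=X$. For $i<m$, suppose $|Y_i|\ge m^{m-i}$. Let $D_i>0$ be the diameter of $Y_i$, and let $\rho_i$ be the power of two in $(D_i/32,D_i/16]$. Choose a maximal subset of $Y_i$ whose pairwise distances exceed $D_i/16$. If it has at least $m$ points, it is a star with all radii $\rho_i$, and we are done.

Otherwise, some ball of radius $D_i/16$ contains at least $|Y_i|/m$ points of $Y_i$. Let these points be $Y_{i+1}$. Some $x_i\in Y_i$ is at distance at least $D_i/2$ from the center of this ball, and hence at least $7D_i/16$ from all of $Y_{i+1}$.

If this continues for $m$ rounds, then $7D_i/16\le d(x_i,x_{i'})\le D_i$ for all $i<i'$. So $x_{m-1},\dots,x_0$ is a star with radii $\rho_{m-1},\dots,\rho_0$. ∎

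We can now say how far the reduction of Blum and Burch is from being reversible.

**COROLLARY 3.** *Every finite metric space satisfies*

$$\lambda(X)\le c(X)\le2^{O(\lambda(X))}.$$

*Uniform spaces have $c(X)=O(\lambda(X))$, and complete binary trees have $c(X)=2^{\Omega(\lambda(X))}$.*

**Proof:** The first inequality is from Section 2.3. The second follows from Corollary 2 and $c(X)=O(\log^2n)$. Both examples have $c(X)=\Theta(\log n)$, and Corollary 1 gives their learning ratios. ∎

### 6.2. A hard space without large stars

Stars determine the learning ratio of a hierarchical space, but they do not determine it in general. In the following space, one unit of movement hides information at many scales at once. The space is a version of Laakso's [19], and the adversary is modeled on that of Imase and Waxman [15].

**THEOREM 4.** *There are arbitrarily large spaces with $\lambda(X)=\Theta(\log n)$ in which every star has $O(\log n)$ points.*

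**Proof:** For $1\le j\le J$, let $\psi_j(\tau)=\max\{0,\operatorname{dist}(\tau,4^j\mathbb Z)-4^{j-1}\}$. Let $X$ consist of the vectors

$$\big(\tau,\ \sigma_1\psi_1(\tau),\dots,\sigma_J\psi_J(\tau)\big),\qquad\tau\in\{0,\dots,4^J\},\ \sigma\in\{0,1\}^J,$$

with coordinates numbered from $0$, under the maximum norm. Then $\log n=\Theta(J)$.

For each $j$, draw an independent fair bit $\sigma$ for each interval between consecutive multiples of $4^j$. Sweep $\tau$ from $0$ to $4^J$. At the midpoint of each such interval, present the loss $\ell(x)=|x_j-\sigma4^{j-1}|$. Every point has expected loss at least $4^{j-1}/2$ in that trial, so a sweep costs the learner at least $J4^J/8$ in expectation.

The path that follows the sweep using these bits has no loss. It moves distance $1$ per unit of $\tau$, since $\psi_j$ vanishes wherever bit $j$ changes. Repeating the sweep with fresh bits costs the path at most $2\cdot4^J$ each time. Hence $\lambda(X)\ge J/16$, and Theorem 2 gives the matching upper bound.

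Now consider a star of at least two points. Its distances lie in $[1,4^J]$, so all but at most one of its radii lie in $[1/32,4^J]$. It suffices to show that $O(1)$ points have any given radius $\rho$.

Split the points of radius $\rho$ into at most $33$ groups, within each of which the values of $\tau$ differ by less than $\rho$. Call $j$ *relevant* to a group if $\psi_j(\tau)\in[\rho,32\rho]$ for some point of the group. Each $\psi_j$ is $1$-Lipschitz, so any two points of a group must differ in $\sigma_j$ for some relevant $j$.

If $j$ is relevant, then $4^{j-1}\ge\rho$, and some $\tau$ in the group is within $32\rho$ of an odd multiple of $4^{j-1}$. If $j<j'$ are both relevant, the two corresponding odd multiples differ by at least $4^{j-1}$ and by less than $65\rho$. So every relevant $j$ except the largest satisfies $\rho\le4^{j-1}<65\rho$. A group therefore has at most five relevant indices, and at most $2^5$ points. ∎

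## 7. Summary

The experts problem and the MTS problem have comparable ratios on the uniform space, but this agreement does not extend to other metrics. Up to constant factors, the uniform space is an easiest space for task systems and a hardest space for learning. Table 1 collects the bounds. In the terms of Scenario 2, a guesser can always come within $O(\log n)$ of the shortest walk, whatever the metric.

*Table 1.* Competitive ratios on $n$-point spaces

| space | learning ratio $\lambda(X)$ | MTS ratio $c(X)$ [5, 6] |
|---|---|---|
| hardest for each problem | $\Theta(\log n)$ (Th 2, Th 3) | $\Theta(\log^2n)$ |
| easiest for each problem | $\Theta(\log\log n)$ (Cor 1, Cor 2) | $\Theta(\log n)$ |
| hierarchical, breadth $\beta$ | $\Theta(\log\beta)$ (Cor 1) | $\Theta(\log n)$ |

Two questions remain. We have no formula for the learning ratio of a general space, and Theorem 4 shows that one would have to account for more than stars. We also do not know whether the bound of Theorem 2 can be achieved in time polynomial in the logarithm of the ratio of distances.
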